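# Persistent Aerial Service Is PSPACE-Complete with Two Backup UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fleet of identical UAVs must keep $N$ aerial locations covered at all times, with each flight going from a single recharging station to one location and back. The minimum fleet has a closed form when all locations are equally far from the station, and the heterogeneous case has been treated as a relative of bin packing. We determine the complexity of that case for every fixed number $K$ of backup UAVs. For $K=1$, a known inequality decides whether $N+K$ UAVs suffice. For each $K\ge2$ and integer times, we prove that the question is PSPACE-complete, even with unary input. Optimal fleets can require exponentially long periods. For each $K\ge3$ and times of the form $a+b\sqrt2$, we prove that the existence of a cyclic schedule is undecidable, and that cyclic schedules need not be optimal. Finally, if the flight time is extended by any fixed fraction of the flight-and-recharge cycle, a cyclic schedule that uses at most the original optimal fleet can be found with linearly many arithmetic operations.

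**Index Terms**—UAV, recharge schedule, persistent aerial service, PSPACE-completeness, undecidability.

## I. Introduction

A UAV that acts as a relay or a sensor cannot stay in the air for long. To keep a location covered, an operator must send a replacement before the battery runs out. The operator therefore needs more UAVs than there are locations, and the basic planning question is how many more.

Arribas, Cholvi and Mancuso [1] formulated this question as the *UAV Persistent Service* (UPS) problem. They solved the homogeneous case with a rotating schedule. For the heterogeneous case, they argued NP-hardness through a bin packing problem and proposed to rotate UAVs within groups of similar locations. This leaves open whether optimal heterogeneous schedules have any comparably simple form.

In this article, we show that recharge schedules can be forced to carry out general computations. We call $K$ the number of backup UAVs, so that the fleet has size $N+K$. Our results are as follows.

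1. For every fixed $K\ge2$ and integer times, deciding whether $N+K$ UAVs suffice is PSPACE-complete, even with unary input (Theorem 2). Unless NP = PSPACE, no class of succinct, efficiently checkable schedules always contains an optimal one.
2. For every fixed $K\ge3$ and times of the form $a+b\sqrt2$, it is undecidable whether $N+K$ UAVs admit a *cyclic* schedule (Theorem 3). Such times arise on a grid with diagonal moves.
3. With any fixed relative margin on the flight-and-recharge cycle, the original optimal fleet can be matched using $O(N)$ arithmetic operations (Theorem 4).

The first two results come from one construction. We choose the battery life so that the backups can never be idle. While the furthest location is being relieved, the other replacements must then fill the remaining capacity exactly. A location that takes part in such a filling cannot do so again for a prescribed number of rounds. The exact sums encode constraints, and the waiting times act as memory. With three backups, the offsets between the backups also store two real numbers.

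Section II reviews earlier work, and Section III fixes the model. Sections IV and V contain the construction. Section VI derives the hardness results, Section VII gives the algorithm, and Section VIII concludes.

## II. Related Work

Shakhatreh et al. [2] study continuous coverage by UAVs that tour several areas. Hartuv, Agmon and Kraus [3], [4] study the minimum number of spare drones for fixed locations. As reported in [1], they relate the single-station problem to bin packing in which the largest item of each bin counts twice, with one bin per backup.

The NP-hardness argument of [1] takes the two problems to be equivalent. They are not, because a packing ties each location to one backup. For example, take instantaneous recharging and three locations whose round trips each use $0.4$ of a battery. They require three bins, but only two backups by [1, Theorem 1]. Our proofs do not use this equivalence, and they imply the NP-hardness stated in [1].

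Orlin [5] proved periodic versions of several NP-complete problems PSPACE-complete. The closest results to ours build on his work. Ho and Ouaknine [6] prove PSPACE-completeness for routing a UAV among targets with individual deadlines and an arbitrary metric of flight times. Fotakis et al. [7] prove it for pinwheel scheduling, where unit jobs have individual deadlines written in binary, following the NP-hardness proof of Kleinberg and Mishra [8]. The UPS problem has no travel between locations and no independent deadlines. A single number fixes both how long a replacement takes and how often it is due, so those reductions do not apply.

Several of our ingredients have precedents. Jobs whose positions drift by a bounded amount per period also appear in [7]. Minimum waiting times between uses define point patrolling [9]. Counters stored as multiples of an irrational number appear in Miller's work on timed automata [10], and the encoding of counters by prime powers is Minsky's [11]. Our algorithm combines the grouping of [1] with McNaughton's wrap-around rule [12] and standard bundling and rounding [13]. An approximation scheme for pinwheel scheduling is given in [8].

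## III. Reference Scenario

*a) The RS:* As in [1], there is one recharging station (RS), which can serve any number of UAVs at once.

*b) UAVs:* All UAVs have maximum flight time $f$, and need time $c\ge0$ at the RS after each flight.

*c) Locations and displacements:* Location $i$ is at flying time $g_i$ from the RS, with $0<2g_i<f$. Each flight serves one location.

**The UPS problem.** *Given a scenario $(f,c,g_1,\dots,g_N)$ and $K$, decide whether $N+K$ UAVs can keep every location covered at all times.*

Time ranges over the whole real line. Requiring service only from some instant onward gives the same problem, by shifting and passing to a limit.

Put $T=f+c$, and call $\ell_i=c+2g_i$ the *length* of location $i$. A *schedule* gives each location an increasing sequence of take-off times, unbounded in both directions, in which consecutive take-offs $s<s'$ satisfy
$$s'-s\le T-\ell_i. \tag{1}$$
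Each take-off $s$ starts a *replacement* $[s,s+\ell_i)$. The *width* of a schedule is the largest number of replacements that contain a common instant.

A schedule is *cyclic* if the take-off times of each location are periodic. Different locations may have different periods, so all the steady-state schedules of [1] are cyclic.

**Lemma 1.** *A fleet of $N+K$ UAVs suffices if and only if there is a schedule of width at most $K$.*

*Proof.* We may discard redundant flights, whose stay at a location lies within another stay, and recall each UAV when the next one arrives. Suppose a UAV leaves for $i$ at time $s$ and the next one leaves at $s'$. The first flies for time $s'-s+2g_i$, so its battery constraint is (1). It is unavailable during $[s,s'+\ell_i)$.

Hence the number of unavailable UAVs is always $N$ plus the number of replacements in progress. Conversely, intervals with maximum overlap $N+K$ can be assigned to $N+K$ UAVs without conflict. ∎

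In the same way, we distribute the replacements of a schedule of width at most $K$ over $K$ *lanes*, each consisting of disjoint intervals.

By (1), the interval $(t,t+T]$ contains a complete replacement of every location. Taking $t$ to be a take-off of the furthest location shows that $K=1$ requires $\sum_i\ell_i+\max_i\ell_i\le T$. A round robin shows that this suffices. This is the single-bin condition of [3].

**Lemma 2.** *If $T$ and all lengths are integers, a schedule of width at most $K$ exists if and only if a certain directed graph with at most $T^{N+K}$ vertices has a cycle. A cycle gives a cyclic schedule, and its existence can be decided in space polynomial in $N$, $K$ and $\log T$.*

*Proof.* Round all take-offs down to integers and merge duplicates. This preserves (1) and keeps disjoint replacements disjoint. A vertex records the time since each location's last take-off and the remaining busy time of each lane. Arcs are the legal unit time steps. A cycle can be guessed one vertex at a time, so Savitch's theorem gives the space bound. ∎

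## IV. Tight Scenarios

In this section, we identify scenarios in which every schedule has a rigid form. Let $K\in\{2,3\}$, $0<m<h\le4$, $L\ge100$ and $T\ge10L$. Suppose that one location, the *anchor*, has length $L$, that some locations, the *markers*, have length $m$, and that all other lengths lie in $[h,L)$. The scenario is *tight* if
$$KT=\sum_i\ell_i+L+(K-1)m. \tag{2}$$
We write $P=T-L$ and call $[rP,(r+1)P)$ *round* $r$.

**Lemma 3.** *In a schedule of width at most $K$ for a tight scenario, no lane is ever idle. After a shift, the anchor's take-offs are exactly the times $rP$, $r\in\mathbb Z$. For each $r$, with time measured from $rP$, the following hold.*

*(a) Every location has exactly one take-off in $(0,T-m]$. Unless the location is a marker or the anchor, its previous replacement ends by time $0$ and its next one starts at time $T$ or later.*

*(b) There are numbers $0<a_r^1\le\dots\le a_r^{K-1}\le m$ and $2(K-1)$ distinct markers with the following pairs of consecutive take-offs:*
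$$(a_r^j-m,\;T+a_r^j-2m),\qquad (a_r^j,\;T+a_r^j-m),\qquad 1\le j<K.$$

*Proof.* Let the anchor take off at time $0$. Call this replacement *listed*, together with the last replacement of each location $i$ that starts in $(0,T-\ell_i]$. All of them lie in $[0,T)$. By (2), they leave exactly $(K-1)m$ of lane time uncovered there.

Consider the $K-1$ lanes that do not hold the anchor at time $0$. On lane $j$, let the first listed replacement start at $a^j$ and have length $\ell^j$, where the lanes are ordered by $a^j$. The interval $[0,a^j)$ of that lane is uncovered, so $a^j<8$.

The successor of this replacement, meaning the next one of the same location, is unlisted. It starts in $(T-\ell^j,T+a^j-\ell^j]$. It therefore occupies at least $\max(\ell^j-a^j,0)$ of uncovered time, all of it after $T-L$. Thus
$$\sum_{j<K}\max(a^j,\ell^j)\le(K-1)m.$$
It follows that $\ell^j=m$, that $a^j\le m$, and that the successor starts exactly at $T+a^j-m$. Moreover, no other time is uncovered.

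Any further unlisted replacement that meets $[0,T)$ must therefore meet it inside some $[0,a^j)$, and so starts by time $0$. This proves the uniqueness in (a) and the claim about next replacements.

Put $a^K=m$. The last listed replacements on the $K$ lanes end at the times $T+a^j-m$, $1\le j\le K$. The predecessor of the $j$th one starts in $[a^j-m,0]$, so it ends no earlier than $a^j$. These $K$ predecessors all contain time $0$, and so occupy all the lanes.

One of them, with index $j_0$, belongs to the anchor. The end times of the others sum to at most $a^1+\dots+a^{K-1}$. This forces $a^{j_0}=m$ and equality in all these bounds.

Hence the anchor's next replacement ends at $T$, and the other predecessors are the marker replacements $[a^j-m,a^j)$, $j<K$. This proves (b) and the absence of idle time. No further replacement contains time $0$, which completes (a). ∎

## V. Tight Scenarios: Encoding a Computation

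### A. Chains

A *chain* has $Q$ *cells*, nonempty finite sets $D_1,\dots,D_Q$, relations $R_u^0,R_u^1\subseteq D_u\times D_{u+1}$ for $u<Q$, and a weight function $\phi:D_1\to[-1,1]$. It is *unweighted* if $\phi=0$.

A *run* consists of values $\tau_t(u)\in D_u$ and $z_t\in[0,1]$, for $t\in\mathbb Z$, such that
$$(\tau_{t+j}(u),\tau_t(u+1))\in R_u^j\quad(j=0,1),\qquad z_{t+1}=z_{t-1}+\phi(\tau_t(1)).$$
By appending unconstrained cells with a single value, we assume that $Q$ is odd and greater than $2000$.

A *state* is a triple $(u,\theta,\xi)$, with a *stamp* $\theta\in\mathbb Z_3$ and $\xi\in D_u$. Its weight is $\phi(\xi)$ if $u=1$, and $0$ otherwise. States $(u,\theta,\xi)$ and $(u+1,\theta',\xi')$ are *compatible* if their *lag* $j=\theta-\theta'$ is $0$ or $1$ and $(\xi,\xi')\in R_u^j$.

We create four kinds of *tokens*:

- a *clock* token for each cell;
- a *conflict* token for each incompatible pair of states of adjacent cells;
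- a *slow* token for each of the six pairs $(u,\theta)$ with $u\le2$;
- a *private* token for each state.

The *crew* of a state $(u,\theta,\xi)$ consists of its private token, the clock token of $u$, all conflict tokens that involve the state, and the slow token of $(u,\theta)$ if $u\le2$.

Number the tokens $1,\dots,n$. Let $b$ be the largest crew size, and put $Z=n^{b+3}$. A non-private token $i$ has the *code*
$$w_i=\chi_i+\sum_{e=0}^{b}i^eZ^{e+1},$$
where $\chi_i$ is $1$ for clock tokens and $0$ otherwise. The code of a private token is minus the sum of the other codes in its crew.

A sum of at most $n^2$ non-private codes has no carries in base $Z$. In particular, the total code $w(S)$ of any set $S$ of tokens satisfies $|w(S)|<Z^{b+2}$.

**Lemma 4.** *If $w(S)=0$, then $S$ has equally many clock and private tokens. If this number is $0$, then $S$ is empty. If it is $1$, then $S$ is a crew.*

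*Proof.* Compare the positive and negative parts of $w(S)$ in base $Z$. The lowest digit gives the first claim, and the positivity of non-private codes gives the second. In the third case, the non-private members of $S$ and of the private token's crew have equal power sums of degrees $0,\dots,b$. Newton's identities show that the two sets coincide. ∎

### B. The scenario of a chain

Let $K=3$, or let $K=2$ and the chain be unweighted. Put
$$\eta=\frac1{20Z^{b+2}},\qquad \varepsilon=\frac{(K-2)\eta}{20n},\qquad h=K+1,\qquad m=K+\varepsilon,\qquad v=12000\,Qn.$$
All congruences in this section are between real numbers, modulo $h$. Each token becomes a location, as in the following table. In the last row, $\phi$ is the weight of the token's state.

| Location | Length |
|---|---|
| anchor | $L=v+12Q+12+h/2+5\varepsilon$ |
| each of $2(K-1)Q$ markers | $m$ |
| clock or conflict token $i$ | $12Q+\eta w_i$ |
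| slow token $i$ | $2v/Q+\eta w_i$ |
| private token $i$ | $12Q+\eta w_i+h/2+\varepsilon(4-\phi)$ |

Let $\Lambda$ be the total length of the tokens. Since $n\ge Q>2000$, we have
$$Q(L-v)<v/900,\qquad \Lambda+hn<v/100, \tag{3}$$
and $v+10<L-\ell_i<v+16$ for every token that is not slow.

Choose $P\in[(Q-1)v,(Q-1)v+h)$ with
$$P\equiv L+2(K-1)(Q-3)m, \tag{4}$$
and put $T=P+L$.

Next, add $K-1$ locations called *plugs*, with lengths in $[0.4v,0.4v+h)$. The first has length congruent to $P-L-m-\Lambda+8\varepsilon$. The second, if $K=3$, has length congruent to $P-L-m$.

Finally, add $n_F$ *fillers* of length $h$, so that (2) holds. To see that $n_F$ is an integer, note that $L-3m\equiv3/2$ for $K=2$ and $L-3m\equiv1+2\varepsilon$ for $K=3$. The length to be supplied exceeds $T$ and is congruent to
$$P+(2K-3)L-2(K-1)Qm-8\varepsilon\equiv2(K-1)(L-3m)-8\varepsilon\equiv0.$$

**Theorem 1.** *Let $K=3$, or let $K=2$ and the chain be unweighted. The scenario above has a schedule of width at most $K$ if and only if the chain has a run. It has a cyclic schedule of width at most $K$ if and only if the chain has a periodic run.*

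The next two subsections prove the two directions.

### C. From schedules to runs

Fix a schedule of width at most $K$, shifted as in Lemma 3. Let $rP+p_i(r)$ be the unique take-off of $i$ in $rP+(0,T-m]$. Every take-off has this form for some $r$. The take-off after $rP+p_i(r)$ is later than $(r+1)P$, so (1) gives
$$p_i(r+1)\le p_i(r)+L-\ell_i. \tag{5}$$

**Lemma 5.** *The only marker take-offs within distance $L/2$ of an anchor replacement are those in Lemma 3(b). Moreover, with $a_r^0=0$ and $a_r^K=m$,*
$$a_r^j-a_r^{j-1}\ge h-m,\qquad 1\le j\le K. \tag{6}$$

*Proof.* Say that a marker *assists* round $r$ if it has consecutive take-offs $s\in rP+(-m,m]$ and $s+T-m$. Suppose that it also assists round $r+d$, with $d\ge1$. It has no take-off strictly between those two, so $d\ge2$.

We have $p(r+1)\le L$ and $p(r+d-1)>P-m$. By (5), $(d-1)L>P-m$, and then (3) gives $d\ge Q$.

There are $2(K-1)Q$ markers, and each round has at least $2(K-1)$ assistants. Hence every marker assists exactly every $Q$th round, and the assistants are just those of Lemma 3(b). The remaining take-offs of a marker that assists rounds $r$ and $r+Q$, between these two rounds, have offsets $p(r+e)$ with $2\le e\le Q-2$. By (3) and (5),
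$$1.5L<P-m-(Q-3)L<p(r+e)\le(Q-2)L<P-L/2.$$
This proves the first claim.

Now measure time from $rP$ and omit the subscript $r$. The replacement that follows $[a^j,a^j+m)$ on its lane starts at $a^j+m$, so it belongs to neither a marker nor the anchor. By Lemma 3(a) and (1), its successor starts in $[T,T+a^j+m-h]$. For $j=1$, this gives (6).

Suppose that $K=3$ and $t=a^2+m-h<a^1$. Then $t\ge0$, and time $T+t$ lies in both of these successors. It also lies in both marker replacements $[T+a^j-m,T+a^j)$. This exceeds the width, so (6) holds for $j=2$.

Finally, consider the replacement that immediately precedes, on its lane, the marker starting at $T+a^{K-1}-2m$. It belongs to neither a marker nor the anchor. Its location's previous replacement starts no earlier than $a^{K-1}-2m$ and ends by time $0$. This gives (6) for $j=K$. ∎

For $K=2$, (6) says that $a_r^1=1$. For $K=3$, write
$$a_r^1=1-\varepsilon+\varepsilon x_r,\qquad a_r^2=2+\varepsilon+\varepsilon y_r. \tag{7}$$
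Then (6) says that $x_r\ge0$, $y_r\le1$ and $x_r-y_r\le3$.

During the anchor replacement of round $r$, each other lane has an *inner segment* between two markers. It runs from offset $a_r^j+m$ to offset $L+a_{r-1}^{j'}-2m$, where $j\mapsto j'$ is a permutation. Its length is congruent to $3/2$ if $K=2$. If $K=3$, its length is congruent to
$$\begin{cases}2+\varepsilon(4+y_{r-1}-x_r),&(j,j')=(1,2),\\ \varepsilon(x_{r-1}-y_r),&(j,j')=(2,1),\\ 1+2\varepsilon+a_{r-1}^j-a_r^j,&j=j'.\end{cases} \tag{8}$$
These three numbers are within $7\varepsilon$ of $2$, $0$ and $1$, respectively. We say that round $r$ *uses* the tokens in its inner segments.

**Lemma 6.** *Two rounds that use the same token are at least $Q$ apart, and more than $Q$ apart if the token is slow. The tokens used by round $r$ form the crew of one state. If $K=3$ and that state has weight $\phi_r$, then*
$$y_r\in[0,1],\qquad y_{r+1}=y_{r-1}+\phi_r. \tag{9}$$

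*Proof.* Let a replacement of length $\ell$ start at offset $p$ in an inner segment of round $r$. Applying Lemma 3(a) and (1) in rounds $r$ and $r-1$ gives
$$\ell\le p\le L-2\ell.$$
This excludes the plugs, so inner segments contain only tokens and fillers.

If a token is used in rounds $r$ and $r+d$, then (5) gives
$$P+\ell\le p(r+d-1)\le L-2\ell+(d-1)(L-\ell).$$
Thus $d(L-\ell)\ge P+2\ell$. For a token that is not slow, $(Q-1)(L-\ell)<P+16Q<P+2\ell$. For a slow token, $Q(L-\ell)<P$ by (3). This proves the first claim.

Let $S$ be the set of tokens in an inner segment, and let $\nu$ of them be private. The length of the segment is congruent to
$$\nu h/2+\eta w(S)+\varepsilon\sum_{\text{private tokens in }S}(4-\phi). \tag{10}$$
The second term has absolute value below $1/20$, and the third is at most $\eta/4$. Also, $7\varepsilon<\eta/4$.

Compare (10) with the required length. For $K=3$, the case $j=j'$ is impossible. In every remaining case, $w(S)=0$ and the terms in $\varepsilon$ agree. Moreover, $\nu$ is odd on the segment with $j=1$.

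By Lemma 4, every round uses a clock token. There are $Q$ clock tokens, each used at most once in $Q$ consecutive rounds. So every round uses exactly one. Lemma 4 now shows that the segment with $j=1$ holds a crew, and that the other segment, if present, holds no token.

For $K=3$, the terms in $\varepsilon$ give $x_r=y_{r-1}+\phi_r$ and $x_{r-1}=y_r$. Together with $x_{r-1}\ge0$ and $y_r\le1$, these imply (9). ∎

We can now extract a run. Call round $r$ a *turn* of the cell whose state it uses. Each cell has a turn exactly every $Q$ rounds. The *current state* of a cell is the state used at its latest turn.

The current states come from $Q$ consecutive rounds, so their crews are disjoint. Because of the conflict tokens, adjacent current states are always compatible.

Because of the slow tokens, cells $1$ and $2$ change their stamps at every turn. Their turns alternate, and each turn flips their lag between $0$ and $1$. Hence both stamps change by the same fixed $\delta\in\{1,-1\}$ at every turn.

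This property passes from cell $u$ to cell $u+1$. Each turn of $u$ flips their lag in the same direction, so the single intervening turn of $u+1$ must flip it back.

Let cell $1$ have its turns at rounds $r_0+sQ$, and give these turns the indices $\delta s$. Index the turns of the other cells in steps of $\delta$, so that the difference between the current indices of adjacent cells equals their lag. Let $\tau_t(u)$ be the value used by cell $u$ at index $t$. While cell $u+1$ has index $t$, cell $u$ takes both indices $t$ and $t+1$. Compatibility therefore gives both relations of a run.

For $K=2$, put $z_t=0$. For $K=3$, put $z'_s=y_{r_0+sQ}$. Since $Q$ is odd and only cell $1$ has nonzero weights, (9) gives $z'_{s+1}=z'_{s-1}+\phi_{r_0+sQ}$. Take $z_t=z'_t$ if $\delta=1$, and $z_t=1-z'_{-t}$ if $\delta=-1$. This completes the run.

Suppose finally that the schedule is cyclic. Modulo $P$, marker take-offs avoid $(m,L-2m)$, and all other take-offs avoid $(0,m)$. Multiples of a period incommensurable with $P$ would be dense modulo $P$. So every location's period is a rational multiple of $P$, and the schedule has a common period $\Pi$. The anchor and the clock tokens force any common period to be a multiple of $QP$. The run then has period $\Pi/(QP)$.

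### D. From runs to schedules

Given a run, let $F_r$ be the crew of $(u,t\bmod3,\tau_t(u))$, where $r=tQ+u$, and let $\phi_r$ be the weight of that state. States of adjacent cells that occur fewer than $Q$ rounds apart are compatible. Hence no token recurs in fewer than $Q$ rounds, and no slow token recurs in fewer than $3Q$.

For $K=2$, set $a_r^1=1$. For $K=3$ and $0\le d<Q$, set $y_{tQ+1+d}$ equal to $z_t$ for even $d$ and to $z_{t+1}$ for odd $d$. Then put $x_r=y_{r+1}$ and use (7). In both cases (6) holds, and for $K=3$ so does (9).

*Segments.* Place the anchor replacements and the marker replacements of Lemma 3. In round $r$, form the inner segments with $j'=K-j$. Also form the *outer segments*, whose offsets are
$$O_0=[L,P),\qquad O_j=[L+a_{r-1}^j,\;P+a_{r+1}^j-m),\quad 1\le j<K.$$
Together, these replacements and segments cover every instant exactly $K$ times. We assign contents to the segments as follows.

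- The inner segment with $j=1$ receives $F_r$. The other one, if present, receives no token.
- The segment $O_0$ receives $2(K-1)(Q-3)$ markers.
- One segment $O_j$ with $j\ge1$ receives the first plug and all tokens outside $F_r\cup F_{r+1}$.
- If $K=3$, the remaining outer segment receives the second plug.

Each segment's length is congruent to the total length of its contents. For inner segments this follows from (10) and the lengths computed in Section V-C. For $O_0$ it follows from (4).

The contents in the third item have total length congruent to $P-L-m+\varepsilon(\phi_r+\phi_{r+1})$, which settles $K=2$. For $K=3$, the lengths of $O_1$ and $O_2$ are $P-L-m+\varepsilon\phi_{r+1}$ and $P-L-m+\varepsilon\phi_r$. At least one of these two weights is zero, and we give the second plug to a segment whose weight is zero.

*Positions.* Each item receives a target offset. We pack each segment from left to right, inserting *filler slots* of length $h$ until the next target is reached or passed. Each item thus starts less than $h$ after its target. By the congruences, filler slots complete the segment exactly.

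Plugs have target $2.8v$. Markers form $Q$ teams of size $2(K-1)$, which assist the rounds in rotation. The team that assists round $r$ is packed as one item into $O_0$ in round $r+d$, with target $dv$, for $2\le d\le Q-2$.

By (3), we can choose disjoint intervals $[o_i,o_i+\ell_i+h)\subset[0.5v,0.51v]$, one for each token. A token in $F_r$ has target $o_i$ in round $r$. For a token outside $F_r\cup F_{r+1}$, let $d$ be the number of rounds since it was last used, with $d=\infty$ if it never was. Its target is
$$o_i+\min(d,Q-2)\,v,\qquad\text{or}\qquad o_i+\frac v4+\min(d,2Q-4)\,\frac v2\quad\text{if it is slow}.$$
Within each segment, the intervals reserved in this way are disjoint. All items in outer segments lie in $[1.25v,P-0.24v]$.

We now check (1), whose right side is $P+L-\ell_i$. Two rounds before a token is used, it has already reached its largest target. Since $P<(Q-1)v+h$, the gaps between consecutive take-offs are at most

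- $P+v+2h$ for tokens that are not slow;
- $P+3v/4+2h$ for slow tokens;
- $P+h$ for plugs, and $P$ for the anchor;
- $P+v+30$ for markers, apart from the prescribed gaps of $T-m$.

All these gaps satisfy (1). It remains to serve the fillers.

**Lemma 7.** *For every $t$, at least $n_F$ filler slots start in $(t,t+T-h]$.*

*Proof.* Let $\beta(t)$ be the number of such slots. Measure time from the start of a round $r$ such that $-L/5\le t\le P-L/5$, and write $a^j=a_r^j$.

The window $[0,T)$ contains the anchor twice, and every token and plug once. Markers occupy $(K-1)(2Q+1)m$ of its lane time. Indeed, for each $j$ they occupy $3m$ at the two ends together, $2m$ near $L$, and $2m$ near $P$, and there are $2(K-1)(Q-3)$ markers in $O_0$. No filler slot starts at $0$ or crosses an end of the window. Hence (2) gives $\beta(0)=n_F$.

Let $0<t\le L/5$. A slot counted by $\beta(0)$ but not by $\beta(t)$ starts at some $a^j+m+kh\le t$, with $1\le j<K$ and $k\ge0$. Match it with the slot that ends at $T+a^{j-1}+(k+1)h$. By (6), that slot is counted by $\beta(t)$, and it is not counted by $\beta(0)$.

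Let $-L/5\le t<0$. A lost slot ends at some $T+a^j-2m-kh>T+t$. Match it with the slot that starts at $a^{j+1}-m-(k+1)h$, which is gained, again by (6).

Both matchings are injective. The matched slots exist because outer segments contain only filler slots for more than $0.23L$ at each end.

Finally, let $L/5\le t\le P-L/5$, and consider $[t,t+T)$. If $L\le t\le P-L$, the anchor occupies time $L$ and each plug at most twice its length. Otherwise, the anchor occupies at most $1.8L$ and each plug occurs once. In both cases, the anchor and plugs exceed their total length by at most $0.81L$.

The window meets at most three rounds, so tokens and markers occupy less than $0.04L$. Filler slots not counted by $\beta(t)$ occupy at most $2Kh$. The total excess over one replacement of each non-filler location is therefore below $L$. By (2), $\beta(t)\ge n_F$. ∎

Sort the filler slots by starting time and assign them to the fillers in rotation. Lemma 7 gives (1) for the fillers, so we have a schedule of width $K$. If the run is periodic, so are the layout and this assignment. This completes the proof of Theorem 1. ∎

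## VI. Heterogeneous Scenarios: PSPACE-Completeness and Undecidability

In this section, we realize given lengths by taking $c=0$, $f=T$ and $g_i=\ell_i/2$.

A location of length $T/2$ always has a replacement in progress, and it can be served periodically on one lane. Adding such a location therefore raises the minimum width by exactly one, both for general schedules and for cyclic ones.

### A. Two backup UAVs

**Theorem 2.** *For every fixed $K\ge2$, the UPS problem with integer times is PSPACE-complete. It remains so when $c=0$ and all times are written in unary. For $K=2$, one may also require $2g_i\le\omega f$ for all $i$, for any fixed $\omega>0$.*

*Proof.* Membership follows from Lemmas 1 and 2. By Appendix A, deciding whether an unweighted chain has a run is PSPACE-hard, even when all sets $D_u$ have bounded size. Apply Theorem 1 with $K=2$.

Crews have bounded size and $n=O(Q)$. Hence $1/\eta$, $T$ and $N$ are polynomial in $Q$. All lengths and $T$ are multiples of $\eta$, so scaling by $4/\eta$ gives polynomially bounded integer times.

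Every length is below $2T/Q$, and $Q$ can be increased by padding. This gives the last claim. For larger $K$, add $K-2$ locations of length $T/2$. ∎

**Corollary 1.** *Unless P = PSPACE, no pseudo-polynomial algorithm approximates the minimum number of backups within a factor below $3/2$. Also, for some $\gamma>0$, there are infinitely many scenarios with optimal fleet $N+2$ in which any common period of an optimal schedule is at least $2^{N^\gamma}T$.*

*Proof.* Such an algorithm would decide whether two backups suffice. For the second claim, take the chains of Appendix A for accepted inputs. Their runs have no period below $2^Q$. By Section V-C, any common period of a schedule of width two is at least $2^QQP\ge2^QT$. Finally, $N$ is polynomial in $Q$, and (2) rules out width one. ∎

### B. Three backup UAVs

**Theorem 3.** *Fix $K\ge3$. Consider scenarios in which $c=0$, and $f$ and all $g_i$ have the form $a+b\sqrt2$ with nonnegative integers $a,b$. It is undecidable whether $N+K$ UAVs admit a cyclic schedule. Moreover, in some such scenario, $N+K$ UAVs suffice but admit no cyclic schedule.*

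*Proof.* By Appendix B, it is undecidable whether a chain with weights in $\mathbb Z[\sqrt2]$ has a periodic run. Apply Theorem 1 with three backups, and add $K-3$ locations of length $T/2$.

All times are effectively given elements of $\mathbb Q(\sqrt2)$. Clear their denominators. Then multiply them by a power of $1+\sqrt2$ so large that $f$ and each $g_i$ exceed the absolute values of their conjugates. Their coefficients are now positive integers.

For the second claim, let $\alpha=\sqrt2-1$, and take an unconstrained chain with the two weights $\alpha$ and $\alpha-1$. One of these weights always keeps $z_t$ in $[0,1)$, so a run exists. No run is periodic, since $\alpha$ is irrational. ∎

## VII. Heterogeneous Scenarios: The BuRR Algorithm

The scenarios above use the battery life exactly. We now show that a fixed margin removes the computational obstacles. Fix an integer $q\ge1$, put $\sigma=1/q$, and scale time so that $T=1$.

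By (1), location $i$ occupies at least $\ell_i/(1-\ell_i)$ lanes on average. Hence at least $B=\sum_i\ell_i/(1-\ell_i)$ backups are needed, as shown in [1, Theorem 4]. Call a location *short* if $\ell_i<\sigma^3$.

**Algorithm 1: Bundled Rotating Recharge (BuRR)**

1. If $\lceil B\rceil\ge q(q+1)$, go to Step 4.
2. Let $\lambda$ be the total length of the short locations. Pack them greedily into $\lceil\lambda/\sigma^2\rceil$ *bundles*, each treated as one location of length $\sigma^2+\sigma^3$. Round the other lengths up to multiples of $\sigma^4$.
3. For $K=\lceil B\rceil,\dots,q(q+1)-1$, apply Lemma 2 to this scenario, with $T$ replaced by $1+13\sigma$. At the first success, fill every replacement of a bundle with its members in a fixed order, and return the result.
4. For $j=1,\dots,q$, group the original locations with $\ell_i\in[(j-1)\sigma,j\sigma)$. Lay their replacements end to end, and repeat them with period $1+(2-j)\sigma$.

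**Theorem 4.** *BuRR uses $O(N)+2^{\mathrm{poly}(q)}$ arithmetic and rounding operations. It returns a cyclic schedule that is valid for flight time $f+13(f+c)/q$, and whose fleet is at most the optimal fleet for flight time $f$.*

*Proof.* In Step 3, the number of locations, the value of $K$, and all times measured in units of $\sigma^4$ are polynomial in $q$. This gives the operation count, with each short location described by its bundle and its offset.

In Step 4, the period of location $i$ lies between $(1+\sigma)(1-\ell_i)$ and $1+2\sigma-\ell_i$. The schedule is therefore valid. The width of a group is its total length divided by its period, rounded up. So the total width is at most
$$\frac{B}{1+\sigma}+q\le\max\{\lceil B\rceil,\,q(q+1)\}.$$
It now suffices to prove that Step 3 succeeds for every tested $K$ that is feasible in the original scenario.

Take an original schedule on $K$ lanes, and cut time into slices $[j\sigma,(j+1)\sigma)$. On each lane, consider the block of replacements that start in slice $j$. Replace its short members by slots of length $\sigma^2$, rounding their total length up. Put these slots first, followed without gaps by the other members in their original order. Delay the start of the block by $j\sigma^2$.

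Each block grows by less than $\sigma^2$, so blocks on a lane remain disjoint. Every new start from slice $j$ lies in $j(\sigma+\sigma^2)+[0,3\sigma]$. A location that is not short therefore has gaps at most
$$(1+\sigma)(1-\ell_i+\sigma)+3\sigma\le1+6\sigma-\ell_i.$$

Any $q$ consecutive slices contain a take-off of every short location. They thus supply at least $\lceil\lambda/\sigma^2\rceil$ slots. Assign the slots to the bundles in rotation, slice by slice. The resulting gaps are at most $1+4\sigma\le1+6\sigma-\sigma^2$. Sorting a location's take-offs, if necessary, preserves these bounds.

Finally, stretch time by $1+\sigma$. Slots now have length $\sigma^2+\sigma^3$, and every other length grows by at least $\sigma^4$. Shortening a replacement preserves feasibility, and $(1+\sigma)(1+6\sigma)\le1+13\sigma$. Hence the scenario of Step 3 is feasible. ∎

## VIII. Conclusions

For persistent service from one station with integer times, the complexity changes between one and two backups: a single inequality gives way to a PSPACE-complete problem. With three backups and times of the form $a+b\sqrt2$, the existence of a cyclic schedule is undecidable. A fixed battery margin restores a linear operation count, although our bound is exponential in a polynomial of the inverse margin.

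Two questions remain open for times of the form $a+b\sqrt2$. We have not determined whether cyclic feasibility is decidable with two backups, or whether feasibility is decidable when non-cyclic schedules are allowed.

## Appendix A: PSPACE-Hardness for Chains

**Lemma 8.** *Deciding whether an unweighted chain has a run is PSPACE-hard, even when the sizes of the sets $D_u$ are bounded by a constant.*

*Proof.* We use the usual restarting argument for periodic problems; compare [5]. Fix a deterministic one-tape machine that decides a PSPACE-complete language within the $Q$ cells of its input. Such a machine exists by padding. On acceptance, it stays at cell $1$ in an accepting state. It has at most $C^Q$ configurations, for a constant integer $C$.

Consider arrays with $Q$ columns and rows indexed by $\mathbb Z$. Each entry holds a tape symbol, an optional head state, a digit in base $2C$, a carry and a flag. We impose the following conditions.

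- The carries are those produced by adding $1$ to the number in the row. The next row holds the sum modulo $(2C)^Q$.
- Adjacent flags in a row are equal, and the last flag equals the outgoing carry.
- If the flag is $0$, the next row follows the machine's local rule, extended arbitrarily to malformed neighborhoods.
- If the flag is $1$, column $1$ holds the accepting state, and the next row holds the initial configuration.

The flag is $1$ exactly once in every $(2C)^Q$ rows. Between two such rows, the array holds the true computation. So an array exists if and only if the input is accepted. No array has a period below $(2C)^Q$.

Each condition can be checked on the blocks $\{t,t+1\}\times\{u-1,u,u+1\}$, truncated at the borders. Let $D_u$ consist of the admissible blocks at column $u$. Let $R_u^j$ require the blocks at $(t+j,u)$ and $(t,u+1)$ to agree where they overlap. These relations connect all blocks that contain a given entry, so the values $\tau$ of runs correspond exactly to arrays. ∎

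## Appendix B: Undecidability for Chains

**Lemma 9.** *It is undecidable whether a chain with weights in $\mathbb Z[\sqrt2]$ has a periodic run.*

*Proof.* It is undecidable whether a two-counter machine halts from zero counters [11]. We translate such a machine into a nondeterministic program with integer variables $X$ and $Y$. The program may add $\pm1$ to a variable or assert that it is zero.

The routine $\mathrm{Move}(p,p')$ has two stages.

1. Repeat, at least once: subtract $p$ from $X$ and add $p'$ to $Y$. Then assert $X=0$.
2. Repeat, at least once: subtract $1$ from $Y$ and add $1$ to $X$. Then assert $Y=0$.

If the routine is entered with $Y=0$, it can finish exactly when $X$ is a positive multiple of $p$. It then multiplies $X$ by $p'/p$.

The counters are the exponents of $p=2$ and $p=3$ in $X$. An increment is $\mathrm{Move}(1,p)$, and a successful decrement is $\mathrm{Move}(p,1)$. The zero branch guesses $\rho\in\{1,\dots,p-1\}$, subtracts it from $X$, runs $\mathrm{Move}(p,p)$, and adds it back.

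Every instruction, including halt, is preceded by $\mathrm{Move}(1,5)$. On halting, the program restarts: it decrements $X$ repeatedly, asserts $X=0$, adds $1$, and returns to the first instruction.

If the machine halts, the program has a periodic computation. Conversely, a periodic computation cannot stay in one loop. It therefore has $Y=0$ and $X>0$ between instructions. Every non-halting instruction increases the exponent of $5$ in $X$, so the computation must restart repeatedly. Between two restarts it simulates the machine from zero counters until it halts.

Now let $\alpha=\sqrt2-1$. Represent an integer $k$ by a number in $[0,1]$ congruent to $k\alpha$ modulo $1$. An increment adds $\alpha$ or $\alpha-1$, and a decrement adds $-\alpha$ or $1-\alpha$. An assertion adds $1$ and then $-1$, which stays in $[0,1]$ only from the value $0$.

The program becomes a finite directed graph whose arcs act on two registers in $[0,1]$. A periodic computation gives a walk with periodic registers, using representatives in $[0,1)$. Conversely, a periodic walk with periodic registers cannot stay in one loop, because $\alpha$ is irrational. It therefore passes assertions on both registers. So the registers always represent uniquely determined integers, and these form a periodic computation.

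Split every arc into two consecutive arcs, acting on the first and the second register respectively, with weight $0$ for an untouched register. Let $D_1=D_2$ be the set of arcs, and let $\phi$ give their weights. Let $R_1^0$ be equality, and let $R_1^1$ contain $(e',e)$ whenever $e'$ can follow $e$. The even and odd terms of $(z_t)$ are then the two registers. Hence the chain has a periodic run exactly when the machine halts. ∎
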